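# Moment-Based Quadrature Needs Linear Degree on Trees beyond the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadrature methods for undirected graphical models estimate the partition function from the first $k$ moments of the potential under the uniform distribution. We ask how small $k$ can be when these moments are known exactly and may be processed in any way. For fixed $\Delta\ge3$ and $\beta>0$, consider Ising models on trees with $n$ vertices and maximum degree at most $\Delta$, whose couplings and fields are arbitrary reals in $[-\beta,\beta]$. If $(\Delta-1)\tanh\beta>1$, we show that two such models can share their first $\Omega(n)$ moments while their partition functions differ by a factor of $e^{\Omega(n)}$. The number of moments that determines the partition function within a factor of two thus jumps from $\Theta(\ln n)$ below this threshold to $\Theta(n)$ above it, although exact inference takes linear time on both sides. In particular, the sublinear degree stated in the error bound for stochastic Clenshaw-Curtis quadrature cannot be attained by any processing of the moments.

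## 1 INTRODUCTION

Replacing the exponential function by a polynomial of degree $k$ turns a partition function into a linear combination of $k$ moments of the potential. This is the basis of stochastic Clenshaw-Curtis quadrature (SCCQ) (Piatkowski and Morik, 2016). Piatkowski and Morik (2018) made each SCCQ sample cheap, and they state an error bound in which a degree of order $\|\boldsymbol\theta\|_1/\ln\|\boldsymbol\theta\|_1$ suffices. Their parameter estimation experiment, on a tree, succeeds with $k=3$. One may hope for further gains from nonlinear use of the moments, as in Padé approximation or Barvinok's interpolation method (Barvinok, 2016; Patel and Regts, 2017). Indeed, interpolation needs only $\mathcal O(\ln n)$ moments for zero-field Ising models of bounded degree in the uniqueness regime (Liu et al., 2019).

Known obstacles do not exclude such gains on trees. Degree bounds for the exponential function (Aggarwal and Alman, 2022) concern approximation on a whole interval and ignore the graph. Hardness results beyond uniqueness (Sly and Sun, 2014; Galanis et al., 2016) cannot apply to a tractable class. Parity constructions in the style of Cai et al. (1992) rely on large treewidth. Complex zeros of tree partition functions (Peters and Regts, 2020) obstruct the usual analysis of interpolation, but do not show that the moments lack information. We know of no earlier superlogarithmic lower bound for trees with bounded degree and bounded weights.

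The results below hold for Ising trees of maximum degree at most $\Delta\ge3$ with real couplings and fields in $[-\beta,\beta]$, zero included.

- If $(\Delta-1)\tanh\beta>1$, two models on the same tree can agree exactly in $\Omega(n)$ moments and have exponentially different partition functions (Theorem 2). The number of moments and the exponent are both optimal up to constant factors.
- The condition is sharp, apart from the case of equality: $\Theta(\ln n)$ moments are necessary and sufficient if $(\Delta-1)\tanh\beta<1$ (Theorem 3).
- The SCCQ error bound is false as stated for large parameter norms, and no other processing of the same moments repairs it (Corollary 1).
- As the main tool, we show that beyond the threshold a ratio of forest partition functions can have one prescribed pair of zeros and no other zero or pole in a disc. Its size is polynomial in the inverse distance of the pair from the real axis (Theorem 1).

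Our trees amplify small fields at a repelling fixed point of the tree recursion. This idea comes from work on zeros and on hardness at complex parameters (Peters and Regts, 2020; Bezáková et al., 2020; Galanis et al., 2022). The additional difficulty here is that all other zeros must be controlled as well. The use of topology to make an approximate moment match exact follows the construction of spherical designs by Bondarenko et al. (2013).

## 2 NOTATION AND BACKGROUND

Fix $\Delta\ge3$ and $\beta>0$, and let $b=\Delta-1$. Positive constants $c,C$ may change from line to line. They depend only on $\Delta$, $\beta$, and the quantities fixed at the start of a statement. Zeros are counted with multiplicity.

**Tree Models:** A *model* is a forest $(V,E)$ of maximum degree at most $\Delta$, together with $\boldsymbol\theta\in[-\beta,\beta]^{V\cup E}$. With $n=|V|$ and $\boldsymbol X$ uniform on $\{-1,1\}^V$, let
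$$H=\sum_{v\in V}\theta_vX_v+\sum_{vw\in E}\theta_{vw}X_vX_w,\qquad \mu_j(\boldsymbol\theta)=\mathbb E[H^j],\qquad M_{\boldsymbol\theta}(z)=\mathbb E[e^{zH}].$$
The partition function is $Z(\boldsymbol\theta)=2^nM_{\boldsymbol\theta}(1)$. The function $M_{\boldsymbol\theta}$ is entire, positive on the real axis, and multiplicative under disjoint unions. Vertices and edges of weight zero do not affect it. Hence any model can be turned into one on a tree, by repeatedly joining two components at vertices of degree at most one.

**Quadrature:** A degree-$k$ quadrature with coefficients $a_j$ returns $2^n\sum_{j\le k}a_j\mu_j(\boldsymbol\theta)$. SCCQ is an unbiased estimator of this sum. To cover nonlinear methods too, let $k^*(n)$ be the least $k$ such that any two models on $n$ vertices with equal $\mu_1,\dots,\mu_k$ have partition functions within a factor of two.

**Zeros:** If $g$ is holomorphic and $|g|\le e^A|g(z_0)|\ne0$ on $|z-z_0|\le2R$, then Jensen's formula allows at most $A/\ln2$ zeros in $|z-z_0|\le R$. In particular,
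$$M_{\boldsymbol\theta}\text{ has at most }CnR\text{ zeros in }|z|\le R.\tag{1}$$
Let $D=\{|z|<2\}$. The *height* of a point is its imaginary part, and an *upper zero* is a zero in $\bar D$ of positive height.

**Gain:** In Sections 3 and 4 we assume $b\tanh\beta>1$. Since $2\tanh0.6>1$ and decreasing $\beta$ shrinks the class of models, we also assume $\beta\le0.6$. On a neighborhood of $|z|\le5/2$, the function $t(z)=\tanh\beta z$ is then holomorphic, injective, and real only for real $z$. Define the *gain* $\lambda(z)=\ln|b\,t(z)|$. On $\bar D$,
$$\lambda(x+iy)\text{ increases with }y\ge0,\qquad \lambda(z)\ge\lambda(|z|).\tag{2}$$
The first claim follows from $|t(x+iy)|^2=\frac{\cosh2\beta x-\cos2\beta y}{\cosh2\beta x+\cos2\beta y}$. The second follows from $|\operatorname{artanh}w|\le\operatorname{artanh}|w|$ for $|w|<1$.

## 3 PRESCRIBING ZEROS WITH TREES

Two models share $k$ moments exactly when $M_{\boldsymbol\theta}/M_{\boldsymbol\theta'}=1+\mathcal O(z^{k+1})$. We will assemble such a quotient one pair of zeros at a time.

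**Definition 1 (Ratios)** *A ratio of size at most $s$ is a function $M_{\boldsymbol\theta}/M_{\boldsymbol\theta'}$, where the two models have at most $s$ vertices in total. A family of ratios is continuous if each Taylor coefficient at $0$ is continuous.*

Products and quotients of ratios are ratios, and their sizes add. Negating all weights turns $F(z)$ into $F(-z)$.

**Definition 2 (Isolating Families)** *Let $Q_\zeta(z)=(1-z/\zeta)(1-z/\bar\zeta)$, and for $\gamma,r>0$ let*
$$\mathcal A(\gamma,r)=\{\zeta\in\bar D:\ \lambda(\zeta)\ge\gamma,\ \operatorname{Im}\zeta\ge r\}.$$
*A continuous family of ratios $F_\zeta$ is isolating if $F_\zeta/Q_\zeta$ has no zeros or poles in $D$, and $F_\zeta=1$ whenever $|\zeta|=2$. Let $S(\gamma,r)$ be the least $S\ge1$ for which $\mathcal A(\gamma,r)$ carries an isolating family with all sizes at most $S$.*

The boundary condition has a useful consequence. If an entire function without zeros in $[-2,2]$ varies continuously, and its upper zeros stay in the domain of the family, then $\prod_\omega F_\omega$ over these zeros varies continuously. The reason is that a zero can enter or leave the product only where its factor is $1$.

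### 3.1 AMPLIFIER TREES

The *amplifier* of level $0$ is a root with field $u$, joined to one vertex with field $v$. The amplifier of level $j+1$ is a root without field, joined to the roots of $b$ amplifiers of level $j$. All couplings equal $\beta$, and $u,v$ are small. Level $L$ has at most $3b^L$ vertices.

For level $j$, write $M_j=\mathbb E[e^{zH}]$, $N_j=\mathbb E[X_{\rm root}e^{zH}]$, and $m_j=N_j/M_j$. Conditioning on the root gives
$$M_0\pm N_0=e^{\pm uz}\cosh(\beta z)\cosh(vz)(1\pm t\tanh vz),$$
$$M_{j+1}\pm N_{j+1}=\cosh^b(\beta z)(M_j\pm tN_j)^b.$$
By induction, $M_j$ and $N_j$ have no common zero in $|z|\le5/2$. There, the zeros of $M_j$ are therefore the poles of $m_j$. Moreover, $m_j=f_t^j(m_0)$, where $f_t^j$ is the $j$-th iterate of
$$f_t(m)=\frac{(1+tm)^b-(1-tm)^b}{(1+tm)^b+(1-tm)^b},$$
and
$$m_0=\tanh(zg(z)),\qquad g(z)=u+v\,a(z,v),\qquad a(z,v)=\frac{\operatorname{artanh}(t\tanh vz)}{vz}=t(z)+\mathcal O(v^2).\tag{3}$$
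The function $a$ is holomorphic in both arguments and real for real arguments.

The next lemma collects classical facts. Part (ii) is a form of the half-plane property of Lee and Yang (1952), and the limit in (iii) is the Poincaré function (Milnor, 2006, §8). For $w\ne0$, let $\angle w\in[0,\pi/2]$ be the angle between the lines $\mathbb Rw$ and $\mathbb R$.

**Lemma 1 (Tree Recursion)**

*(i) Fix $\gamma_0>0$ and a bounded range for $t$. There is $\varepsilon_0>0$ such that $\Lambda\ge\max\{|bt|,e^{\gamma_0}\}$ and $\Lambda^j|m|\le\varepsilon_0$ imply $|f_t^j(m)|\le2\Lambda^j|m|\le1/2$.*

*(ii) If $\angle t+\angle m<\pi/2$, then $f_t(m)\notin\{0,\infty\}$ and $\angle f_t(m)\le\angle t+\angle m$.*

*(iii) The functions $\Phi_L(t,w)=f_t^L(w/(bt)^L)$ converge in the spherical metric, locally uniformly on $\{|bt|>1\}\times\mathbb C$. The limit $\Phi(t,\cdot)$ is odd and meromorphic, and has a pole. For real $t$, all its poles are simple and purely imaginary.*

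**Proof.** (i) We have $f_t(m)=btm(1+\mathcal O(m^2))$ for small $m$. By induction along the orbit, the error factors multiply to at most $\prod_{l\ge1}(1+C\varepsilon_0^2e^{-2l\gamma_0})\le2$.

(ii) We have $f_t(m)=f_1(tm)$ and $\frac{1-f_1(m)}{1+f_1(m)}=\left(\frac{1-m}{1+m}\right)^b$. So $f_1$ is odd and preserves both the open right half-plane and the positive axis. By the Schwarz-Pick lemma, it does not increase the hyperbolic distance to that axis, which is an increasing function of the angle.

(iii) By (i), the $\Phi_L$ are uniformly bounded, hence uniformly Lipschitz, for small $w$. They converge there because $\Phi_{L+1}(t,w)=\Phi_L(t,w+\mathcal O(|bt|^{-2L}))$. The identity $\Phi_{L+j}(t,w)=f_t^j(\Phi_L(t,w/(bt)^j))$ extends the convergence to all $w$.

The limit satisfies $\partial_w\Phi(t,0)=1$ and $\Phi(t,btw)=f_t(\Phi(t,w))$. If it had no pole, it would omit the finite poles of $f_t$. There are at least two of these, contrary to Picard's theorem.

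For real $t$, each $\Phi_L$ preserves the open left and right half-planes. So does $\Phi$, being an open map. This excludes poles off the imaginary axis and multiple poles on it. ■

### 3.2 ZEROS AWAY FROM THE REAL AXIS

An amplifier has many zeros. We can move one conjugate pair while holding the others fixed, so that they cancel in a ratio.

**Lemma 2 (Isolation at Fixed Height)** *$S(\gamma,r)$ is finite for all $\gamma,r>0$.*

**Proof.** Let $\zeta_0\in\mathcal A=\mathcal A(\gamma,r)$.

*Creating a zero.* By Lemma 1(iii) and Hurwitz's theorem, $f^L_{t(\zeta_0)}$ has poles tending to $0$ as $L\to\infty$. By (3), the map $(u,v)\mapsto m_0(\zeta_0)$ has differential $\zeta_0(u+vt(\zeta_0))$ at the origin. This is an isomorphism $\mathbb R^2\to\mathbb C$, since $t(\zeta_0)$ is not real. Hence $M_L(\zeta_0)=0$ for some $L$ and some small $u,v$.

*Moving it.* Choose $R\in(2,5/2)$ such that $M_L$ has no zero on $|z|=R$, and let $d$ be the number of zeros inside. Attach to the root a path of $d$ new vertices, with couplings $\beta$ and small fields $\boldsymbol s=(s_1,\dots,s_d)$. The resulting function factors as $\tilde M_{\boldsymbol s}=W_{\boldsymbol s}U_{\boldsymbol s}$, where $W_{\boldsymbol s}$ is a real monic polynomial of degree $d$ and $U_{\boldsymbol s}$ has no zero in $|z|\le R$. Both factors are smooth in $\boldsymbol s$, because power sums of the zeros are contour integrals. At $\boldsymbol s=0$,
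$$U_0\,\partial_{s_j}W+W_0\,\partial_{s_j}U=z\cosh^d(\beta z)\,t^jN_L.$$
Suppose that $\sum_j\alpha_j\partial_{s_j}W=0$. Then $\sum_j\alpha_jt^{j-1}$ vanishes at all $d$ zeros of $W_0$, with multiplicity. As $t$ is injective, all $\alpha_j$ vanish.

Thus $\boldsymbol s\mapsto W_{\boldsymbol s}$ is a local diffeomorphism into the real monic polynomials of degree $d$. For $\zeta$ in a disc around $\zeta_0$, we obtain models $\boldsymbol\theta(\zeta)$, continuous in $\zeta$, whose zeros in $|z|<R$ are $\zeta$, $\bar\zeta$, and a fixed multiset.

*Gluing.* Cover $\mathcal A$ by finitely many such discs $O_l$, with families $\boldsymbol\theta_l$. Take a continuous partition of unity $\varphi_l$ on $\mathcal A$, and $\varepsilon>0$ such that $O_l$ contains the closed $\varepsilon$-neighborhood of $\operatorname{supp}\varphi_l$.

For $\zeta\in\mathcal A$, the vertical segment from $\zeta$ up to $|z|=2$ lies in $\mathcal A$ by (2). Cut it into $\lceil2/\varepsilon\rceil$ equal parts. Cut the part with lower endpoint $\xi$ into consecutive pieces of relative lengths $\varphi_l(\xi)$. To the $l$-th piece, running from $\alpha$ up to $\alpha'$, assign the ratio $M_{\boldsymbol\theta_l(\alpha)}/M_{\boldsymbol\theta_l(\alpha')}$, or $1$ if the piece has length zero. In $D$, this ratio has the zeros and poles of $Q_\alpha/Q_{\alpha'}$. The product over all pieces is continuous in $\zeta$, has bounded size, and is isolating by telescoping. ■

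### 3.3 ZEROS NEAR THE REAL AXIS

Lemma 2 gives no rate as $r\to0$. To obtain one, we tune an amplifier so that $\zeta$ is its lowest upper zero, and then cancel the higher zeros recursively.

**Lemma 3 (Lowest Zero)** *Fix $\gamma_0>0$. There is $K\ge1$ such that the following holds for all large $L$, with $h=L^{-2}$. Suppose that $\zeta=x+iy\in\bar D$ satisfies $0<y\le h$ and*
$$\gamma_\zeta:=\lambda(\zeta)-2L^{-1}\ln(1/y)\ge\gamma_0.$$
*Then there are fields $u,v$, continuous in $\zeta$, for which $\zeta$ is a simple zero of $M_L$, and:*

*(a) Every zero $\omega\in\bar D$ of $M_L$ has $\lambda(\omega)\ge\gamma_\zeta$.*

*(b) The multiset $\mathcal Z$ of upper zeros $\omega\ne\zeta$ of height at most $h$ satisfies*
$$\sum_{\omega\in\mathcal Z}\Big(\frac{y}{\operatorname{Im}\omega}\Big)^K\le\frac14,\qquad \lambda(\omega)+K\operatorname{Im}\omega\ge\lambda(\zeta)+Ky\quad(\omega\in\mathcal Z).$$

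**Proof.** All $o(1)$ terms refer to $L\to\infty$ and are uniform in $\zeta$. The point $x$ lies in the compact set $I=\{x\in[-2,2]:\lambda(x)\ge\gamma_0/2\}$, which avoids $0$.

Let $iq(x)$ be the lowest pole of $\Phi(t(x),\cdot)$ in the upper half-plane. By Lemma 1(iii), Hurwitz's theorem, and compactness, $q$ is continuous on $I$, and for some $\eta\in(0,1/3)$ the only poles in $|w|\le(1+3\eta)q(x)$ are $\pm iq(x)$. Likewise, $\Phi_L(t(\zeta),\cdot)$ has exactly one pole $w_\zeta$ within distance $\eta q(x)$ of $iq(x)$. It is continuous in $\zeta$ and equals $iq(x)+o(1)$.

*Tuning.* To make $\zeta$ a pole of $m_L$, we solve
$$u+v\,a(\zeta,v)=\xi:=\zeta^{-1}\operatorname{artanh}\frac{w_\zeta}{(bt(\zeta))^L}=\frac{iq(x)(1+o(1))}{x\,(bt(x))^L}.$$
The last equality uses $Ly\le1/L$. Note that $|\xi|\le Cy^2e^{-L\gamma_\zeta}$. By (3),
$$\partial_v\operatorname{Im}\big(v\,a(\zeta,v)\big)=y\big(t'(x)+\mathcal O(y+v^2)\big),$$
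and $t'\ge c$ on $[-2,2]$. Hence the imaginary part of the equation has a unique small real solution $v$, and the real part determines $u$. Both are continuous in $\zeta$, and
$$v=\frac{q(x)(1+o(1))}{x\,t'(x)\,y\,(bt(x))^L},\qquad \xi=iy\,v\,t'(x)(1+o(1)),\qquad |u|+|v|\le Cye^{-L\gamma_\zeta}.$$
So the fields are admissible, and $|m_0|\le Cye^{-L\gamma_\zeta}$ on $|z|\le5/2$. Where $\lambda\le\gamma_\zeta$, Lemma 1(i) with $\Lambda=e^{\gamma_\zeta}$ shows that $m_L$ is finite. This proves (a).

We now have $g(z)=\xi+v(a(z,v)-a(\zeta,v))$. For $z=x+ys$ with $|z-x|=\mathcal O(h)$, it follows that
$$(bt(z))^Lm_0(z)=q(x)s+o(1+|s|).\tag{4}$$

*Location of the low zeros.* Let $\omega=x'+iy'$ be an upper zero with $y'\le h$. By (a), $\angle\omega$ and $\angle t(\omega)$ are $\mathcal O(h)$. Also,
$$g(\omega)=v\,\big[a(x',v)-a(x,v)+\mathcal O(y+y')\big],$$
where $a(x',v)-a(x,v)$ is real and has modulus at least $c|x'-x|$. If $|x'-x|>K_1(y+y')$ for a large constant $K_1$, then $m_0(\omega)\ne0$ and $\angle m_0(\omega)\le\pi/4$. By Lemma 1(ii), the $L$ levels add only $\mathcal O(Lh)=o(1)$ to this angle, so $m_L(\omega)$ would be finite. Therefore
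$$|x'-x|\le K_1(y+y').\tag{5}$$

In particular, zeros with $y'\le2y$ correspond to bounded $s$. For bounded $s$, (4) shows that $m_L(x+ys)$ is within $o(1)$ of $\Phi(t(x),q(x)s)$ in the spherical metric. The latter has simple poles at $\pm i$, and its other poles have $|\operatorname{Im}s|>1+3\eta$. By Hurwitz's theorem, $\zeta$ is a simple zero, and $y'\ge(1+\eta)y$ for all $\omega\in\mathcal Z$.

Together with (5), this gives $|\omega-\zeta|\le C(y'-y)$. Since $\lambda$ is Lipschitz near $I$, the second claim of (b) holds for large $K$.

*Number of the low zeros.* Let $1\le T\le h/y$. Members of $\mathcal Z$ of height at most $Ty$ lie in the disc $|z-x|\le(2K_1+1)Ty$. On the disc of twice this radius, $|bt|\ge e^{\gamma_0/2}$, and (4) gives $|bt|^L|m_0|\le CT$. For $j=\min\{L,\lceil C\ln2T\rceil\}$, Lemma 1(i) yields $|m_{L-j}|\le1/2$ there.

Conditioning on the $b^j$ roots $\ell$ of level $L-j$ gives
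$$M_L\big/M_{L-j}^{\,b^j}=\mathbb E\Big[e^{zH'}\prod_\ell(1+X_\ell\,m_{L-j})\Big],$$
where $H'$ consists of the at most $2b^j$ edge terms above these roots. This function is at most $e^{Cb^j}$ in modulus on the larger disc, and at least $e^{-Cb^j}$ at its real center. By Jensen's formula, at most $Cb^j\le CT^C$ members of $\mathcal Z$ have height at most $Ty$.

The sum in (b) is thus at most $\sum_{l\ge1}C(1+\eta)^{C(l+1)-Kl}$, which is at most $1/4$ for large $K$. ■

**Lemma 4 (Cancellation)** *Fix $\gamma_0>0$, and let $K$ be as in Lemma 3. If $L$ is large, $r\le L^{-2}$, and $\gamma':=\gamma-3L^{-1}\ln(1/r)\ge\gamma_0$, then*
$$S(\gamma,r)\le r^{-K}b^L\,S(\gamma',L^{-2}).$$

**Proof.** Put $h=L^{-2}$, $S=S(\gamma',h)$, and
$$\mathcal N=\{\zeta=x+iy\in\bar D:\ r\le y\le h,\ \lambda(\zeta)+Ky\ge\gamma\}.$$
Start with an optimal family on $\mathcal A'=\mathcal A(\gamma',h)$, and set $F_\zeta=1$ on $|\zeta|=2$. We extend it to $\mathcal N$, which suffices because $\mathcal A(\gamma,r)\subseteq\mathcal A'\cup\mathcal N$.

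For $\zeta\in\mathcal N$ and large $L$, we have $\gamma_\zeta\ge\gamma-Kh-2L^{-1}\ln(1/r)\ge\gamma'$. Let $M^\zeta$ be the function $M_L$ from Lemma 3, and let $\zeta^*=x+i\min\{h,\sqrt{4-x^2}\}$. By (2), $\zeta^*\in\mathcal N$. It lies in $\mathcal A'$ or on $|z|=2$, so $F_{\zeta^*}$ is already defined. Set
$$G_\zeta=M^\zeta\Big/\prod_{\omega\ne\zeta}F_\omega,\qquad F_\zeta=F_{\zeta^*}\,G_\zeta/G_{\zeta^*},\tag{6}$$
where $\omega$ runs over the upper zeros of $M^\zeta$.

This is a valid induction over the closed sets $\mathcal N_l=\mathcal N\cap\{y\ge4^{-l/K}h\}$. Indeed, $\mathcal N_0\subseteq\mathcal A'$, and for $\zeta\in\mathcal N_l$, Lemma 3 puts every $\omega$ in $\mathcal A'\cup\mathcal N_{l-1}$. Where $F_\zeta$ was defined at the start, we have $\zeta^*=\zeta$, so (6) is consistent with it. The extension is therefore continuous. It is isolating because $G_\zeta/Q_\zeta$ has no zeros or poles in $D$.

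We claim that $F_\zeta$ has size at most $A(h/y)^K$ on $\mathcal N$, with $A=\mathcal O(b^LS)$. By (1), Lemma 3(b), and induction, each of $G_\zeta$ and $G_{\zeta^*}$ has size at most $C_0b^LS+\frac14A(h/y)^K$. Here the constant $C_0$ does not depend on $A$. So $A=(2+4C_0)b^LS$ closes the induction. Finally, $A(h/r)^K\le r^{-K}b^LS$ for large $L$. ■

**Theorem 1 (Zero Isolation)** *Suppose that $b\tanh\beta>1$ and $\beta\le0.6$, and fix $\gamma>0$. There are $\kappa,C>0$ and an isolating family on $\{\zeta\in\bar D:\lambda(\zeta)\ge\gamma,\ \operatorname{Im}\zeta>0\}$ in which $F_\zeta$ has size at most $C(\operatorname{Im}\zeta)^{-\kappa}$.*

**Proof.** We use Lemma 4 with $\gamma_0=\gamma/3$, first to get an exponential bound and then to improve it.

Let $L_{j+1}=L_j^2$ and $\gamma_{j+1}=\gamma_j+12L_j^{-1}\ln L_j$. Choose $L_0$ so large that Lemma 4 applies and all $\gamma_j$ are at most $2\gamma/3$. Then
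$$S(\gamma_{j+1},L_{j+1}^{-2})\le L_j^{4K}b^{L_j}S(\gamma_j,L_j^{-2}).$$
The initial value is finite by Lemma 2, so $S(2\gamma/3,L_{j+1}^{-2})\le e^{CL_j}$. By monotonicity, $S(2\gamma/3,L^{-2})\le e^{CL}$ for all $L\ge L_0$.

For small $r$, apply Lemma 4 once more, with $L=\lceil9\gamma^{-1}\ln(1/r)\rceil$. For a suitable $\kappa$, this gives
$$S(\gamma,r)\le r^{-K}b^Le^{CL}\le Cr^{-\kappa}.$$

It remains to join the scales. For $j\ge0$, take an optimal family $F^{(j)}$ on $\mathcal A(\gamma,2^{-j})$, extended by $1$ on $|\zeta|=2$. For $\zeta=x+iy$, put
$$\zeta_j=x+i\min\big\{\max\{y,2^{-j}\},\sqrt{4-x^2}\big\},\qquad F_\zeta=\prod_{j\ge0}F^{(j)}_{\zeta_j}\big/F^{(j)}_{\zeta_{j-1}}.$$
The factors with $2^{1-j}\le y$ equal $1$, and $|\zeta_{-1}|=2$. Hence the product is continuous, is isolating by telescoping, and has size at most $Cy^{-\kappa}$. ■

## 4 EXACT MOMENT MATCHING

Theorem 1 lets us copy the zeros in $D$ of a suitable polynomial. The copy differs from the polynomial by a zero-free factor, so the polynomial must be able to compensate for that factor in advance.

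For a power series $f=\sum_jf_jz^j$, let $[f]_k$ be its truncation after degree $k$. We use the submultiplicative norm $\|f\|=\sum_j|f_j|(3/2)^j$.

### 4.1 A TARGET POLYNOMIAL

The natural target is $1+(z/x_0)^k$ with $x_0<1$. But it has zeros at height of order $1/k$, for which Theorem 1 only gives size $k^\kappa$. We therefore replace $z/x_0$ by a polynomial that crosses the value $1$ with high-order contact. This thins out the expensive zeros.

**Lemma 5 (Target Polynomial)** *Fix $r_1\in(0,1)$ and $\kappa>0$. There are $\sigma\in(0,1/2)$ and $C$ such that the following holds for all large $k$. Let $\mathcal K$ be the set of even real polynomials $\delta$ of degree at most $k$ with $\delta(0)=0$ and $\|\delta\|\le\sigma k$. There are even real polynomials $P$ of degree at most $Ck$, depending continuously on $\delta\in\mathcal K$, such that:*

*(a) $P=e^\delta+\mathcal O(z^{k+1})$ and $P(1)\ge2^k$.*

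*(b) $P$ has no zeros in $\{|z|\le r_1\}\cup[-2,2]$.*

*(c) The upper zeros of $P$ satisfy $\sum_\zeta(\operatorname{Im}\zeta)^{-\kappa}\le Ck$.*

**Proof.** Fix $x_0\in(r_1,1)$ and an odd integer $p>\kappa$. For a large even $\nu$, the polynomial
$$\psi_0(z)=1+\big((z/x_0)^\nu-1\big)^p$$
vanishes at $0$, has modulus at most $1/2$ on $|z|\le r_1$, and is at least $3$ on $[1,2]$. It takes values in $[0,1)$ on $[0,x_0)$ and exceeds $1$ on $(x_0,2]$.

Since $z^2$ is a local coordinate at $x_0\neq0$, a unique linear combination $\psi_1$ of $z^2,z^4,\dots,z^{2p}$ agrees with $e^{\delta/k}-1$ modulo $(z-x_0)^p$. Its coefficients are real, continuous in $\delta$, and $\mathcal O(\sigma)$. Define
$$\psi=\psi_0+\psi_1,\qquad P=[e^\delta]_k+\psi^k.$$
We have $|[e^\delta]_k(z)|\le e^{\sigma k}\max\{1,2|z|/3\}^k$. For small $\sigma$, this proves (a), and it shows that $P\ne0$ on a fixed neighborhood of $\pm[1,2]$.

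On $|z|\le5/4$, put $\chi=\psi e^{-\delta/k}=\psi_0+\mathcal O(\sigma)$. For small $\sigma$,
$$|Pe^{-\delta}-1-\chi^k|\le\big(\tfrac56e^{2\sigma}\big)^k\le e^{-ck}.\tag{7}$$

*Zeros near $x_0$.* Write $\ln\psi_0=(z-x_0)^pw_0(z)$, so that $w_0(x_0)>0$. Fix a small $s_0$ with $|w_0/w_0(x_0)-1|\le1/10$ on $|z-x_0|\le2s_0$. By the choice of $\psi_1$, we also have $\ln\chi=(z-x_0)^pw(z)$ on this disc, with $w$ holomorphic. The maximum principle gives $w=w_0+\mathcal O(\sigma)$. Hence $|w|\le C$ and $|\arg w|\le\pi/8$ for small $\sigma$.

At a zero $\zeta$ of $P$ in this disc, (7) forces $k(\zeta-x_0)^pw(\zeta)$ to lie within $1/2$ of an odd multiple of $i\pi$. So $\angle\big((\zeta-x_0)^p\big)\ge\pi/4$, and
$$|\zeta-x_0|\ge ck^{-1/p},\qquad |\operatorname{Im}\zeta|\ge|\zeta-x_0|\sin\frac{\pi}{4p}.$$

For $ck^{-1/p}\le s\le s_0$, (7) and Jensen's formula allow at most $Cks^p$ zeros in $|z-x_0|\le s$. Those with $|\zeta-x_0|>s/2$ contribute at most $Cks^{p-\kappa}$ to (c). Since $p>\kappa$, summing over $s=s_0,s_0/2,\dots$ gives $\mathcal O(k)$. By evenness, the same holds at $-x_0$.

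*The other zeros.* Consider the disc $|z|\le r_1$ and the points of $[-1,1]$ at distance at least $s_0/2$ from $\pm x_0$. On a fixed neighborhood of this set, $|\psi_0|$ is bounded away from $1$. For small $\sigma$ the same is true of $|\chi|$, and (7) excludes zeros there. Thus all remaining upper zeros have height at least $c$, and they contribute $\mathcal O(k)$. This proves (b) and (c). ■

### 4.2 REMOVING THE REMAINDER

Lemma 5 tolerates a logarithmic remainder of norm $\sigma k$, whereas our construction leaves one of norm $Ck$. Isolated vertices close this gap.

**Lemma 6 (Isolated Vertices)** *Fix $C_1,\sigma>0$, and let $k$ be large. For every even real series $\rho$ with $\rho_0=0$ and $|\rho_j|\le C_1k2^{-j}$, there is an even ratio $B_\rho$ of size at most $Ck$ with $\|\rho+\ln B_\rho\|\le\sigma k$. It depends continuously on finitely many coefficients of $\rho$.*

**Proof.** An isolated vertex with field $u\in[0,\beta]$ contributes $\ell_u(z)=\ln\cosh uz$, and $\|\ell_u\|\le C$. Every even Taylor coefficient of $\ln\cosh$ of positive order is nonzero. Taking divided differences in $u$ at $0$ therefore shows that each $z^{2j}$, $j\ge1$, lies in the closed real span of the $\ell_u$.

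Choose a constant $d$ such that $\|\rho-[\rho]_d\|\le\sigma k/3$ for all admissible $\rho$. Approximate the finitely many monomials of $[\rho]_d$ closely enough by combinations of fixed $\ell_{u_1},\dots,\ell_{u_J}$. This gives coefficients $\alpha_l=\mathcal O(k)$, linear in $[\rho]_d$, with $\|\rho+\sum_l\alpha_l\ell_{u_l}\|\le2\sigma k/3$.

Now replace each term $\alpha\ell_u$ by
$$\operatorname{sgn}(\alpha)\big(\lfloor|\alpha|\rfloor\,\ell_u+\ell_{(|\alpha|-\lfloor|\alpha|\rfloor)u}\big).$$
This is continuous in $\alpha$, and it is the logarithm of a ratio of size at most $|\alpha|+1$. The total change in norm is $\mathcal O(1)\le\sigma k/3$. ■

**Theorem 2 (Equal Moments, Distant Partition Functions)** *Fix $\Delta\ge3$ and $\beta$ with $(\Delta-1)\tanh\beta>1$. There is $c>0$ such that, for all large $n$, some tree with $n$ vertices and maximum degree at most $\Delta$ carries parameters $\boldsymbol\theta,\boldsymbol\theta'\in[-\beta,\beta]^{V\cup E}$ with*
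$$\mu_j(\boldsymbol\theta)=\mu_j(\boldsymbol\theta')\ \text{ for all }j\le cn,\qquad Z(\boldsymbol\theta)\ge e^{cn}Z(\boldsymbol\theta').$$

**Proof.** As in Section 2, we may assume $\beta\le0.6$. Since $\lambda(1)>0$, there is $r_1\in(0,1)$ with $\gamma:=\lambda(r_1)>0$. Take $\kappa$ and $F_\zeta$ from Theorem 1, and then $\sigma$, $\mathcal K$, and $P$ from Lemma 5.

By (2) and Lemma 5(b), all upper zeros of $P$ have gain at least $\gamma$. For $\delta\in\mathcal K$, define
$$F(z)=\prod_\zeta F_\zeta(z)F_\zeta(-z),$$
where $\zeta$ runs over these zeros. This is an even ratio, continuous in $\delta$, and of size at most $Ck$ by Lemma 5(c). The function $F/P^2$ has no zeros or poles in $D$. It therefore equals $e^\rho$, where $\rho$ is even and real, and $\rho(0)=0$.

We bound $\rho$ by Hadamard factorization. If $g$ is entire of order at most one and $g(0)=1$, then for $j\ge2$ the $j$-th coefficient of $\ln g$ is $-j^{-1}\sum_\omega\omega^{-j}$, summed over the zeros of $g$. Apply this to $P^2$ and to the numerator and denominator of $F$. The zeros in $D$ cancel. By (1) and $\deg P\le Ck$, the other zeros satisfy $\sum|\omega|^{-2}\le Ck$. They also have $|\omega|\ge2$, so $|\rho_j|\le C_1k2^{-j}$ with $C_1$ independent of $k$ and $\delta$.

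Let $\tilde\rho=\rho+\ln B_\rho$, with $B_\rho$ from Lemma 6. Then $FB_\rho=P^2e^{\tilde\rho}$ and $\|\tilde\rho\|\le\sigma k$. Hence
$$\delta\mapsto-\tfrac12[\tilde\rho]_k$$
is a continuous self-map of the finite-dimensional compact convex set $\mathcal K$. By Brouwer's theorem it has a fixed point. There, Lemma 5(a) gives
$$FB_\rho=e^{2\delta+\tilde\rho}+\mathcal O(z^{k+1})=1+\mathcal O(z^{k+1}),\qquad (FB_\rho)(1)\ge4^ke^{-\sigma k}\ge2^k.$$

Write $FB_\rho=M_{\boldsymbol\theta}/M_{\boldsymbol\theta'}$, with at most $C_2k$ vertices in total. The two models share their first $k$ moments. Given $n$, choose $k=\lfloor n/C_2\rfloor$. Extend the disjoint union of the two forests to a tree on $n$ vertices as in Section 2, and extend both parameter vectors by zeros. ■

## 5 CONSEQUENCES FOR QUADRATURE

We first show that Theorem 2 is sharp. The remaining bounds use standard arguments. The logarithmic upper bound combines interpolation (Barvinok, 2016) with a contraction argument of the kind used by Liu et al. (2019). We include its proof because our fields are inhomogeneous.

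**Theorem 3 (Degree Threshold)** *For fixed $\Delta\ge3$ and $\beta>0$,*
$$k^*(n)=\begin{cases}\Theta(\ln n),&(\Delta-1)\tanh\beta<1,\\ \Theta(n),&(\Delta-1)\tanh\beta>1.\end{cases}$$

**Proof.** *Linear bounds.* The lower bound is Theorem 2. For the upper bound, note that $|H|\le2\beta n$ and $M_{\boldsymbol\theta}(1)\ge e^{\mathbb E[H]}=1$. For $k\ge4e\beta n$, the degree-$k$ Taylor polynomial approximates $M_{\boldsymbol\theta}(1)$ within $2^{-k}$.

*Logarithmic lower bound.* Take a path with $k\ge2$ vertices, couplings $\beta$, end fields $\beta$ and $\pm\beta$, and no other fields. It has $M(z)=\cosh^{k+1}(\beta z)(1\pm\tanh^{k+1}\beta z)$. Taking $\lfloor n/k\rfloor$ copies for each sign gives two models with $k$ equal moments. Their log-partition functions differ by at least $2\lfloor n/k\rfloor\tanh^{k+1}\beta$, which exceeds $\ln2$ for $k\le c\ln n$.

*Logarithmic upper bound.* Root each component at a vertex of degree at most one, so that every vertex has at most $b$ children. For a vertex $w$ with parent $v$, define recursively
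$$\ell_w^\pm=\ln\cosh(\eta_w\pm z\theta_{vw}),\qquad \eta_v=z\theta_v+\tfrac12\sum_{w\text{ child of }v}(\ell_w^+-\ell_w^-).$$
Summing out the spins from the leaves upward gives
$$\ln M_{\boldsymbol\theta}=\sum_{v\text{ root}}\ln\cosh\eta_v+\tfrac12\sum_{w\text{ not a root}}(\ell_w^++\ell_w^-).$$

For real $z=x\in[0,1]$, we have $|\eta_v|\le\Delta\beta$, and the derivative of $\frac12(\ell_w^+-\ell_w^-)$ in $\eta_w$ has modulus at most $\tanh\beta$. Fix $\tau\in(\tanh\beta,1/b)$. By compactness, this derivative has modulus at most $\tau$ on a complex $\varepsilon$-neighborhood of these values of $(z,\eta_w)$. Induction then yields
$$|\eta_v(z)-\eta_v(x)|\le b\tau\varepsilon+C|z-x|\le\varepsilon$$
whenever $|z-x|$ is below a small constant. So $\ln M_{\boldsymbol\theta}$ is holomorphic and bounded by $Cn$ on a fixed convex neighborhood $U$ of $[0,1]$.

If two models share $k$ moments, the difference of their logarithms is $\mathcal O(z^{k+1})$. Let $\varphi$ map $U$ conformally onto the unit disc with $\varphi(0)=0$. By the Schwarz lemma, the difference at $z=1$ is at most $2Cn|\varphi(1)|^{k+1}$. This is below $\ln2$ for some $k=\mathcal O(\ln n)$. ■

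SCCQ uses the overcomplete parametrization, and its coefficients depend on the $\ell_1$-norm of the overcomplete parameter. Knowing this norm does not help.

**Corollary 1 (Limit of Moment-Based Inference)** *Under the assumptions of Theorem 2, consider any estimator of $\ln Z$, possibly randomized, whose input consists of the tree, the $\ell_1$-norm of the overcomplete parameter, and $\mu_1,\dots,\mu_k$ with $k\le cn$. On some model, with an overcomplete parameter of norm at most $6\beta n$, its error is at least $cn/2$ with probability at least $1/2$.*

**Proof.** Write the two models of Theorem 2 as tables with entries $\theta_vx_v$ and $\theta_{vw}x_vx_w$. Both have norm at most $6\beta n$. Adding a constant to one vertex table and subtracting it from another leaves $H$ unchanged. By continuity, we can raise the smaller norm to the larger one in this way. The estimator then receives identical inputs, while the correct answers differ by at least $cn$. ■

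An error in $\ln Z$ is an error of the same size in the average log-likelihood, so the corollary applies to that quantity as well.

Now consider the SCCQ error bound (Piatkowski and Morik, 2018, Theorem 2). It asserts relative error below $\epsilon$, with any prescribed confidence and a corresponding sample size, whenever
$$(k-1)\,k!\ge8\exp(2\|\boldsymbol\theta\|_1)/(\pi\epsilon).$$
For $\epsilon=1/2$ and the two parameters above, this condition admits $k=\mathcal O(n/\ln n)$. As the confidence tends to one, the sample size tends to infinity. The degree-$k$ quadrature itself would thus have relative error at most $1/2$ on both models. But it takes the same value on both, and their partition functions differ by a factor of at least $e^{cn}$. The stated degree is therefore insufficient for large $n$. This does not affect the unbiasedness of SCCQ or the running time of its tuple sampler.

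## 6 CONCLUSION

On Ising trees with bounded degree and bounded weights, the uniqueness threshold decides how many moments determine the partition function. Below it, logarithmically many suffice. Above it, no processing of the moments improves the worst-case degree of the plain Taylor polynomial by more than a constant factor. The obstacle is missing information, since message passing solves these instances exactly.

The bound concerns moments of the whole potential under the uniform distribution, and does not cover methods that condition on variables or inspect submodels. The hard pairs come from a fixed-point argument, so neither their weights nor the constant $c$ are explicit. They may use zero couplings and fields of both signs. The critical case $(\Delta-1)\tanh\beta=1$ remains open, as does the case of ferromagnetic trees with nonnegative fields.
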